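\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\I}{\mathcal I}
\newcommand{\Il}{\mathcal I_{\mathrm{Lin}}}
\newcommand{\D}{\mathcal D}
\newcommand{\cf}{\mathfrak c}
\newcommand{\sd}{\sigma_{\mathrm{del}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Cov}{Cov}

\title{\scshape Large Deviations of the Largest Eigenvalue of the Conjugate Kernel of Single-Layered Neural Networks}
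\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the largest eigenvalue of the conjugate kernel of a single-layered random neural network. The weights and the data have independent centered Gaussian entries, all dimensions grow proportionally, and the activation $f$ is odd and bounded with three bounded derivatives. We prove a full large deviation principle, with speed equal to the dimension and a variational rate function. We then compare it with the linear model which describes the typical spectrum. The two rate functions are equal on an interval to the right of the spectral edge. They differ for all large values when $\sup_{s>0}|\E f(\N+s)|/s>|\E f'(\N)|$, where $\N$ is standard Gaussian. This includes the Marchenko--Pastur case $\E f'(\N)=0$. Gaussian equivalence thus holds exactly at the exponential scale near the edge, and can fail further out.
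\end{abstract}

\section{Introduction}

This article deals with the probability that the largest eigenvalue of the conjugate kernel of a random neural network is far from its usual position. A layer of such a network multiplies a data matrix $X$ by a weight matrix $W$ and applies an activation $f$ to each entry of the result. The conjugate kernel is the sample covariance matrix of the output. When only the last layer is trained, with a quadratic loss, this matrix is the Hessian of the problem. The upper tail of its largest eigenvalue is then the probability that gradient descent with a given step size is unstable.

The typical spectrum is described by \emph{Gaussian equivalence}: $f(WX)$ behaves as a linear combination of $WX$ and of an independent Gaussian matrix. For the empirical eigenvalue distribution this is due to \cite{PW,LLC,BP21,Pe}, and to \cite{FW} for several layers. Benigni and P\'ech\'e \cite{BP22} showed that the limit of the largest eigenvalue is also that of a linear model, possibly with a finite rank perturbation. In particular it is the edge of the spectrum when $f$ is odd. The propagation of spikes was studied in \cite{WWF}. For covariance matrices with independent non-separable columns, optimal local laws and Tracy--Widom fluctuations have since been obtained in \cite{FMPW,CL,TWA}. All these results concern events of probability of order one, or give bounds without the exact exponential rate.

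Large deviations of the largest eigenvalue are known for Gaussian matrices \cite{BDG}, their rank one deformations \cite{Ma}, sharp sub-Gaussian Wigner and Wishart matrices \cite{GH}, generalized sample covariance matrices \cite{HM}, and polynomials in Gaussian matrices \cite{GHR}. For general sub-Gaussian Wigner matrices, \cite{AGH,CDG} found that the rate function is universal near the edge, while localized eigenvectors can change it further out. These models are polynomial in matrices with independent entries. We are not aware of a large deviation principle for the largest eigenvalue of $f(WX)$.

We prove one here for Gaussian $W$ and $X$ and for odd, bounded, smooth $f$. This class contains $\tanh$, $\mathrm{erf}$, $\sin$ and the centered sigmoid. The linear model of \cite{BP22} turns out to be incomplete at this scale. It has to be given one more row, one more column and a rank one perturbation, which are produced by a small number of atypical neurons and samples. Their cost depends on the whole function $f$. Near the edge they are never worth their cost, but further out they can change even the growth order of the rate function.

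Section \ref{sec:2} presents the model, the results and the plan of the proof. Section \ref{sec:3} collects concentration estimates. Section \ref{sec:4} treats the linear models. Section \ref{sec:5} proves Gaussian equivalence at the exponential scale for delocalized vectors. The main theorems are proved in Section \ref{sec:6}.

\section{Model and results}\label{sec:2}

Let $W\in\R^{n\times d}$, $X\in\R^{d\times m}$ and $Z\in\R^{n\times m}$ be independent, with i.i.d.\ centered Gaussian entries of variance $1/d$. We suppose that, as $d\to\infty$,
\[
n/d\to\alpha\in(0,\infty),\qquad m/d\to\beta\in(0,\infty).
\]
Throughout the paper, the activation satisfies
\begin{equation}\label{eq:f}
f\in C^3(\R)\text{ is odd},\quad f\not\equiv0,\quad f,f',f'',f'''\text{ are bounded}.
\end{equation}
With $\N$ a standard Gaussian variable, put $a=\E f'(\N)$ and $b=(\E f(\N)^2-a^2)^{1/2}$. Since $f$ is not linear, $b>0$. The nonlinear and linear models are
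\[
Y=\frac1{\sqrt d}f\big(\sqrt d\,WX\big),\qquad H=aWX+bZ,
\]
where $f$ acts entrywise. The conjugate kernel is $M=\frac dmYY^\top$, so that $\lambda_1(M)=\frac dm\|Y\|^2$. In the notation of \cite{BP22}, $d=n_0$, $n=n_1$, $\theta_2=a^2$ and $\theta_1=a^2+b^2$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, $|\cdot|$ for the Euclidean norm, and $\widehat B=\left(\begin{smallmatrix}0&B\\B^\top&0\end{smallmatrix}\right)$.

We use the following known facts.

\begin{theorem}[\cite{PW,BP21,Pe,FW,BS}]\label{th:known}
For $B=Y$ and $B=H$, the measure $d^{-1}\sum_i\delta_{\lambda_i(\widehat B)}$ converges weakly in probability to the same compactly supported measure $\rho$, of mass $\alpha+\beta$. Moreover $\|H\|\to x_+:=\max\operatorname{supp}\rho$ in probability. For $x>x_+$, let $g_1(x),g_2(x)>0$ be the limits of $d^{-1}$ times the traces of the two diagonal blocks of $(x-\widehat H)^{-1}$. Then
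\begin{equation}\label{eq:sce}
x=\frac\alpha{g_1}+g_2\Big(b^2+\frac{a^2}\Delta\Big)=\frac\beta{g_2}+g_1\Big(b^2+\frac{a^2}\Delta\Big),\qquad \Delta=1-a^2g_1g_2 .
\end{equation}
\end{theorem}

The version for $Y$ under \eqref{eq:f} is in \cite{FW}. Given $W$, the matrix $HH^\top$ is a Gaussian sample covariance matrix with population $a^2WW^\top+b^2\Id$, and \eqref{eq:sce} is its Marchenko--Pastur equation written for singular values. By continuity from $x=\infty$, \eqref{eq:sce} forces $\Delta>0$, then $g_1,g_2\le x/b^2$ and $\Delta\ge a^2g_2/x$. Hence $g_1,g_2,\Delta$ have finite positive limits at $x_+$, where \eqref{eq:sce} still holds.

We say that random variables $\sigma_d$ have \emph{tail rate} $L$ if $L$ is nondecreasing and left continuous, and for all $x$ and $\delta>0$,
\[
-L(x+\delta)\le\liminf\frac1d\log\Pp(\sigma_d\ge x)\le\limsup\frac1d\log\Pp(\sigma_d\ge x)\le-L(x-\delta).
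\]
For $t\in\R^3$ and deterministic unit vectors $e\in\R^n$, $e'\in\R^m$, define the \emph{bordered linear model}
\[
T(t)=\begin{pmatrix}0&t_1e'^\top\\t_2e&H+t_3ee'^\top\end{pmatrix}.
\]
The law of its norm does not depend on $e,e'$. For a positive definite $k\times k$ matrix $K$, put $\D(K)=\frac12(\Tr K-k-\log\det K)$. For $x>0$, let
\begin{gather*}
\Phi(x)=\int\log|x-\lambda|\,d\rho(\lambda),\qquad S(x)=\min_QS_Q(x),\\
S_Q(x)=\D(Q)+\frac{(x-aQ_{12})^2}{2b^2}+\frac\alpha2\log\big(\alpha(a^2Q_{22}+b^2)\big)+\frac\beta2\log\big(\beta(a^2Q_{11}+b^2)\big)-\frac{\alpha+\beta}2,
\end{gather*}
where $Q$ ranges over positive definite $2\times2$ matrices.

\begin{proposition}\label{prop:lin}
For each $t$, $\|T(t)\|$ has a tail rate $L_t$ which depends only on $t,a,b,\alpha,\beta$. On $[x_+,\infty)$ we have $L_0=\Il:=S-\Phi$. This function is continuous, strictly increasing and vanishes at $x_+$. It is the large deviation rate function of $\|H\|$.
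\end{proposition}

A formula for $L_t$ is given in \eqref{eq:ell} and \eqref{eq:Lt}. This proposition is an auxiliary result, close to those of \cite{HM,GHR}, and we include a direct proof. The nonlinearity enters through the next definition. We write $\gamma_k$ for the standard Gaussian measure on $\R^k$, $\Ent(\nu)$ for the relative entropy of $\nu$ with respect to $\gamma_k$, and
\[
F_p^K(\xi)=\sum_{i=1}^kp_if\big((K^{1/2}\xi)_i\big),\qquad p,\xi\in\R^k.
\]

\begin{definition}\label{def:conf}
A \emph{configuration} $\cf$ consists of:
\begin{itemize}
\item an integer $k\ge1$ and a positive definite $k\times k$ matrix $K$;
\item vectors $p,q$ in the unit ball of $\R^k$, with disjoint supports;
\item probability measures $\nu,\nu'$ on $\R^k$ of finite entropy, and functions $\varphi,\varphi'$ in the unit balls of $L^2(\nu)$ and $L^2(\nu')$.
\end{itemize}
Its \emph{cost} is $\mathcal C(\cf)=\D(K)+\alpha\Ent(\nu)+\beta\Ent(\nu')$, and its \emph{effect} is
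\[
t(\cf)=\left(\sqrt\beta\int\varphi'F_p^K\,d\nu',\ \ \sqrt\alpha\int\varphi F_q^K\,d\nu,\ \ a\sqrt{\alpha\beta}\int\varphi(\xi)\xi\,d\nu\cdot\int\varphi'(\xi)\xi\,d\nu'\right).
\]
\end{definition}

One should think of $K$ as the Gram matrix of $k$ special rows of $W$ and columns of $X$. The measures $\nu$ and $\nu'$ describe the projections of all other rows and columns on their span.

\begin{theorem}\label{th:main}
Assume \eqref{eq:f}. Then $\|Y\|$ satisfies a large deviation principle with speed $d$ and a good rate function $\I$. It is infinite for $x<x_+$, and for $x\ge x_+$
\begin{equation}\label{eq:rate}
\I(x)=\lim_{y\uparrow x}\ \inf_{\cf}\big\{\mathcal C(\cf)+L_{t(\cf)}(y)\big\}.
\end{equation}
On $[x_+,\infty)$ it is finite and strictly increasing, and $\I(x_+)=0$. Consequently $\lambda_1(M)$ satisfies a large deviation principle with rate function $\lambda\mapsto\I(\sqrt{\beta\lambda})$, $\lambda\ge0$.
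\end{theorem}

The second theorem compares the two models. Let
\[
\kappa_f=\sup_{s>0}\frac{|\E f(\N+s)|}s .
\]
Letting $s\to0$ shows that $\kappa_f\ge|a|$. Also $\kappa_f>0$, since Gaussian convolution is injective.

\begin{theorem}\label{th:comp}
Assume \eqref{eq:f}.
\begin{enumerate}
\item We have $\I\le\Il$ on $[x_+,\infty)$, and there is $\eta>0$ such that $\I=\Il$ on $[x_+,x_++\eta]$.
\item With the convention $1/0=\infty$,
\[
0<\liminf_{x\to\infty}\frac{\I(x)}x\le\limsup_{x\to\infty}\frac{\I(x)}x\le\frac1{\kappa_f},\qquad\liminf_{x\to\infty}\frac{\Il(x)}x\ge\frac1{|a|}.
\]
In particular, if $\kappa_f>|a|$, then $\I(x)<\Il(x)$ for all large $x$.
\item Let $x>x_+$ be a continuity point of $\I$ with $\I(x)<\Il(x)$. Conditionally on $\|Y\|\ge x$, with probability tending to one, a top singular vector of $Y$ has a coordinate of modulus larger than $d^{-1/3}$.
\end{enumerate}
\end{theorem}

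\begin{remark}
The condition $\kappa_f>|a|$ holds if $a\,\E f'''(\N)>0$. It also holds whenever $a=0$, for instance for $f(s)=\sin s-\frac12\mathrm e^{3/2}\sin2s$. In that case the spectrum is Marchenko--Pastur and the linear model is Wishart. The Wishart rate function grows linearly in the eigenvalue $\lambda$, whereas that of the conjugate kernel grows as $\sqrt\lambda$.
\end{remark}

\begin{remark}
For $f=\tanh$ one has $\kappa_f=a$, and we do not know whether $\I=\Il$ everywhere. We do not treat non-Gaussian entries, unbounded activations, or activations with an even part. The even part is the source of the typical outliers found in \cite{BP22}.
\end{remark}

The proof has the following parts.

\paragraph{Splitting the singular vectors.} As in \cite{AGH,CDG}, we separate large and small coordinates. The two thresholds are chosen together, so that the large coordinates on the left do not interact with the large coordinates on the right.

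\paragraph{The delocalized part.} Between small coordinates, $Y$ can be replaced by $H$ at a cost $\mathrm e^{o(d)}$ in probability. We use Gaussian interpolation with a Stein kernel, in the spirit of \cite{Ch,NPV}. The new point is that this kernel is concentrated at a superexponential scale.

\paragraph{The localized part.} The large coordinates involve up to $d^{2/3}$ rows and columns. A change of basis reduces their effect to the three numbers $t$, and entropy bounds which are uniform in their number give the cost.

\paragraph{The linear model.} We compute the volume of the set of approximate eigenvectors. This is a smoothed form of the Kac--Rice formula (compare \cite{ABC}), and it gives both bounds without any convexity assumption.

\section{Preliminary steps}\label{sec:3}

A sequence of events is \emph{negligible} if, for every $R$, its probability is at most $\mathrm e^{-Rd}$ for large $d$. We refer to \cite{DZ} for the theorems of Cram\'er, Sanov and Varadhan, and to \cite{Le} for Gaussian concentration and isoperimetry.

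\subsection{Concentration estimates}

Consider an array of independent centered Gaussian variables of variance $1/d$, with the Euclidean distance. A $1$-Lipschitz function deviates from its mean by $r$ with probability at most $2\mathrm e^{-dr^2/2}$. The $r$-neighborhood of a set of probability at least $1/2$ has probability at least $1-\mathrm e^{-dr^2/2}$.

Given $W$ and unit vectors $u,v$, the variable $u^\top Yv$ is centered and $\|f'\|_\infty\|W\|$-Lipschitz in $X$. A union bound over $\frac14$-nets, together with the usual bounds for Gaussian matrices, gives
\begin{equation}\label{eq:tight}
\Pp\big(\|W\|+\|X\|+\|Y\|+\|H\|\ge r\big)\le\mathrm e^{-cdr}\qquad(r\ge r_0).
\end{equation}
Replace $W$ and $X$ by the nearest matrices, in Frobenius norm, of operator norm at most $r$. This changes $Y$ and $H$ with probability at most $\mathrm e^{-cdr}$, and makes them Lipschitz for the Frobenius norm with a constant independent of $d$. We call the results the \emph{Lipschitz versions} of $Y$ and $H$. For these, and for a Lipschitz function $\psi$, the statistic $d^{-1}\Tr\psi(\widehat B)$ concentrates at speed $d^2$. Since $r$ is arbitrary, for each $\delta>0$,
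\begin{equation}\label{eq:esd}
\Big\{\Big|d^{-1}\Tr\psi(\widehat B)-\int\psi\,d\rho\Big|>\delta\Big\}\text{ is negligible for }B=Y,\ H,\ T(t).
\end{equation}
In particular $\{\|B\|<x_+-\delta\}$ is negligible.

\begin{lemma}\label{lem:ldp}
Let $\sigma=\|Y\|$ or $\sigma=\|H\|$. Suppose that $\sigma$ has a finite tail rate $L$ which is positive on $(x_+,\infty)$. Then $L$ is strictly increasing on $[x_+,\infty)$. Moreover $\sigma$ satisfies a large deviation principle with the good rate function equal to $L$ on $[x_+,\infty)$ and to $+\infty$ elsewhere.
\end{lemma}

\begin{proof}
By \eqref{eq:esd}, $L(x_+)=0$. Suppose that $L$ equals a constant $\ell>0$ on an interval, and let $x<y$ be interior points. Then $\Pp(\sigma\ge x)$ and $\Pp(\sigma\ge y)$ are both $\mathrm e^{-d\ell+o(d)}$. The same holds for a Lipschitz version with $cr>\ell$. For this version, $\{\sigma\ge x\}$ contains a neighborhood of $\{\sigma\ge y\}$ of fixed radius $r'>0$. By Gaussian isoperimetry its rate is at most $\frac12(\sqrt{2\ell}-r')_+^2<\ell$, a contradiction.

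Strict monotonicity gives the lower bound for the interval $(x-\delta,x+\delta)$, by subtracting two tails. The upper bound for closed sets follows from the tail bound and \eqref{eq:esd}. Finally $L\to\infty$ by \eqref{eq:tight}.
\end{proof}

\subsection{Changing the Gram matrix}

The following estimate does not depend on $k$.

\begin{lemma}\label{lem:K}
For all $C_0,A>0$ there is $\eps>0$ with the following property. If $\|K\|,\|\widetilde K\|\le C_0$, $\|K-\widetilde K\|\le\eps$ and $|p|\le1$, then
\[
\int\exp\Big(A\big(F_p^K-F_p^{\widetilde K}\big)^2\Big)d\gamma_k\le2 .
\]
\end{lemma}

\begin{proof}
Put $E=K^{1/2}-\widetilde K^{1/2}$, so that $\|E\|\le\epsilon:=\sqrt\eps$. The function $D_p=F_p^K-F_p^{\widetilde K}$ is odd in $\xi$ and linear in $p$. Fix $\lambda\in\R$ and write $p=p^1+p^2$, where $p^1$ keeps the coordinates with $|\lambda p_i|>\epsilon^{-1/2}$. Then
\[
|\lambda D_{p^1}|\le2\|f\|_\infty\sum_i|\lambda p^1_i|\le2\|f\|_\infty\sqrt\epsilon\,\lambda^2.
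\]
For the other part, the Maurey--Pisier inequality \cite{Pi} gives
\[
\E\,\mathrm e^{\lambda D_{p^2}}\le\E\exp\Big(\frac{\pi^2}8\lambda^2|\nabla D_{p^2}|^2\Big),\qquad|\nabla D_{p^2}|^2\le C\epsilon^2+C\sum_i(p^2_i)^2(E\xi)_i^2 .
\]
The quadratic form $\lambda^2\sum_i(p_i^2)^2(E\xi)_i^2$ has norm at most $\epsilon$ and trace at most $\lambda^2\epsilon^2$. For small $\epsilon$, the expectation is thus at most $\mathrm e^{C\epsilon^2\lambda^2}$. Hence $\E\,\mathrm e^{\lambda D_p}\le\mathrm e^{C\sqrt\epsilon\lambda^2}$ for all $\lambda$, which implies the claim.
\end{proof}

\section{Behavior of the largest eigenvalue when the model is linear}\label{sec:4}

The arguments of this section apply to any dimensions $(n',d',m')$ of the linear model with $(n',d',m')/d\to(\alpha,1,\beta)$, the variances remaining $1/d$. They give the same rates for all such sequences.

\subsection{Proof of Proposition \ref{prop:lin}}

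Fix $x>0$ with $\Phi(x)>-\infty$. Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $\widehat T=\widehat{T(t)}$ and let $D=\min_i|\lambda_i-x|$. Let $w$ be uniform on the unit sphere of $\R^N$ and independent of $T(t)$. We write $o_\eps(1)$ for a quantity which vanishes when $d\to\infty$ and then $\eps\to0$.

\paragraph{The volume of approximate eigenvectors.}
Let $P_\eps$ be the conditional probability, given $T(t)$, that $|(\widehat T-x)w|\le\eps$. It vanishes if $D>\eps$. Work in an eigenbasis. The cone over this subset of the sphere lies in the ellipsoid $\sum_i((\lambda_i-x)^2+\eps^3)w_i^2\le\eps^2(1+\eps)$. Comparing with the volume of the unit ball,
\[
P_\eps\le\prod_i\frac{\eps\sqrt{1+\eps}}{\sqrt{(\lambda_i-x)^2+\eps^3}} .
\]
Suppose now that $|\lambda_j-x|\le\eps^2$. Every point of the ellipsoid $\sum_{i\ne j}((\lambda_i-x)^2+\eps^2)w_i^2\le\eps^2(1-\eps^2)$ in $\R^{N-1}$ is the projection of a point of the sphere with $|(\widehat T-x)w|\le\eps$. Projection decreases area, so
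\[
P_\eps\ge\frac1{CN}\prod_i\frac{\eps\sqrt{1-\eps^2}}{\sqrt{(\lambda_i-x)^2+\eps^2}} .
\]
By \eqref{eq:esd} and monotone convergence, both products equal $\eps^N\mathrm e^{-d\Phi(x)+d\,o_\eps(1)}$ outside a negligible event. Up to additive terms which are smaller than any exponential, we obtain
\begin{equation}\label{eq:KR}
\mathrm e^{-d\,o_\eps(1)}\Pp(D\le\eps^2)\le\eps^{-N}\mathrm e^{d\Phi(x)}\,\Pp\big(|(\widehat T-x)w|\le\eps\big)\le\mathrm e^{d\,o_\eps(1)}\Pp(D\le\eps).
\end{equation}

\paragraph{One matrix-vector product.}
Write $w=(u_0,u,v_0,v)$, $\bar u=u/|u|$ and $\bar v=v/|v|$. Given $w$, the vectors $y=W^\top\bar u$ and $z=X\bar v$ are independent Gaussian vectors. Let $Q$ be the Gram matrix of $(y,z)$. Conditioning on $y$ and $z$ gives
\begin{equation}\label{eq:matvec}
H\bar v=\tau\bar u+\sqrt{a^2Q_{22}+b^2}\;\chi,\qquad H^\top\bar u=\tau\bar v+\sqrt{a^2Q_{11}+b^2}\;\chi',\qquad\tau=aQ_{12}+b\zeta .
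\end{equation}
Here $\zeta=\bar u^\top Z\bar v$, and $\chi,\chi'$ are the projections on $\bar u^\perp,\bar v^\perp$ of new independent Gaussian vectors with entries of variance $1/d$.

Realize $w$ as a normalized Gaussian vector. By \eqref{eq:matvec}, $|(\widehat T-x)w|$ is a function of finitely many Gaussian scalars and of Gram matrices of finitely many independent Gaussian vectors. These satisfy a joint large deviation principle by Cram\'er's theorem. The function is continuous wherever $u,v\ne0$, hence wherever the rate is finite. By contraction, $|(\widehat T-x)w|$ satisfies a large deviation principle. Let $\Lambda_{t,x}(\eps)$ be the infimum of its rate function over $[0,\eps]$. This is the value of a finite-dimensional minimization problem.

Use the upper bound of this principle at radius $\eps$, and its lower bound at radius $\eps(1+\eps)$, in \eqref{eq:KR}. This shows that
\begin{equation}\label{eq:ell}
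\ell_t(x)=\lim_{\eps\to0}\big(\Lambda_{t,x}(\eps)+(\alpha+\beta)\log\eps\big)-\Phi(x)
\end{equation}
exists in $[0,\infty]$, and that
\[
\lim_{\eps\to0}\liminf_d\frac1d\log\Pp(D\le\eps)=\lim_{\eps\to0}\limsup_d\frac1d\log\Pp(D\le\eps)=-\ell_t(x).
\]
The function $\ell_t$ is therefore lower semicontinuous. By \eqref{eq:tight} and a finite covering, $\|T(t)\|$ has the tail rate
\begin{equation}\label{eq:Lt}
L_t(x)=\inf_{y\ge x}\ell_t(y)\quad(x>x_+),\qquad L_t(x)=0\quad(x\le x_+).
\end{equation}

\paragraph{The case $t=0$.}
We may delete the border, so that $N=n+m$. Put $A_1=a^2Q_{22}+b^2$ and $A_2=a^2Q_{11}+b^2$. Then
\[
|(\widehat H-x)w|^2=(\tau|v|-x|u|)^2+(\tau|u|-x|v|)^2+|v|^2A_1|\chi|^2+|u|^2A_2|\chi'|^2 .
\]
If this is at most $\eps^2$, then $|u|^2=\frac12+O(\eps)$ and $\tau=x+O(\eps)$. Conversely, if these two relations hold with $O(\eps^2)$, the first two squares are $O(\eps^4)$. Since $|u|^2$ has a beta distribution, either constraint on it has probability
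\[
(N/2n)^{n/2}(N/2m)^{m/2}\mathrm e^{d\,o_\eps(1)}.
\]
Given $Q$ and such a $w$, the last two terms are at most $\eps^2(1+O(\eps))$ with probability
\[
\eps^N(2\mathrm ed/N)^{N/2}A_1^{-n/2}A_2^{-m/2}\mathrm e^{d\,o_\eps(1)} .
\]
This is the volume of a ball times a Gaussian density at the origin. The estimate is uniform in $Q$ because $A_1,A_2\ge b^2$. The pair $(Q,\zeta)$ has rate function $\D(Q)+\zeta^2/2$. Varadhan's lemma and $\eps\to0$ give $\ell_0=S-\Phi$. In particular,
\begin{equation}\label{eq:touch}
S\ge\Phi\text{ on }(0,\infty),\qquad S(x_+)=\Phi(x_+),
\end{equation}
where the equality holds because $\|H\|\to x_+$.

Concentration of a Lipschitz version of $\|H\|$ around $x_+$ shows that $L_0>0$ on $(x_+,\infty)$. By Lemma \ref{lem:ldp}, $L_0$ is strictly increasing. As $\ell_0$ is continuous on $[x_+,\infty)$ and tends to infinity, the infimum in \eqref{eq:Lt} is attained, necessarily at $y=x$. \qed

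\subsection{Weak perturbations near the edge}

\begin{lemma}\label{lem:slope}
For every $c>0$ there is $\eta>0$ such that $\Il(x)-\Il(y)\le c(x-y)$ whenever $x_+\le y\le x\le x_++\eta$.
\end{lemma}

\begin{proof}
Let $\Phi'_+=\int d\rho(\lambda)/(x_+-\lambda)$, which is finite. For $r>0$, the quantity $h^{-2}\int_0^h\log|1-s/r|\,ds$ is at least $-C/r$ and tends to $-1/(2r)$ as $h\to0$. By Fatou's lemma with $r=x_+-\lambda$,
\[
\liminf_{h\to0}h^{-2}\int_0^h\big(\Phi(x_+-s)-\Phi(x_+)\big)ds\ge-\tfrac12\Phi'_+ .
\]
Let $Q$ be a minimizer for $S(x_+)$. By \eqref{eq:touch}, $S_Q\ge\Phi$ with equality at $x_+$. The last display then gives $S_Q'(x_+)\le\Phi'_+$.

Let $Q(y)$ be a minimizer for $S(y)$. These matrices stay in a compact set as $y\downarrow x_+$, and their limit points are minimizers for $S(x_+)$. Hence, as $\eta\to0$,
\[
S(x)-S(y)\le S_{Q(y)}(x)-S_{Q(y)}(y)\le(\Phi'_++o(1))(x-y).
\]
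On the other hand $\Phi(x)-\Phi(y)\ge\Phi'(x)(x-y)=(\Phi'_+-o(1))(x-y)$.
\end{proof}

Let $\mathcal T_0$ be the compact set of triples
\begin{equation}\label{eq:T0}
t=(a\,p\cdot z+b\zeta',\ a\,q\cdot y+b\zeta,\ a\,y\cdot z),
\end{equation}
where $p,q,y,z$ lie in a Euclidean space, $|p|,|q|\le1$, $p\cdot q=0$, $|y|^2+\zeta^2\le\alpha$ and $|z|^2+\zeta'^2\le\beta$.

\begin{lemma}\label{lem:weak}
There is $\eta>0$ such that $L_t\ge\Il$ on $[x_+,x_++\eta]$ whenever $\operatorname{dist}(t,\mathcal T_0)\le\eta$.
\end{lemma}

\begin{proof}
Suppose that $\|H\|<x$. Let $G$ be the $2\times2$ compression of $(x-\widehat H)^{-1}$ to the vectors $(e,0)$ and $(0,e')$. Minimize the quadratic form of $x-\widehat T$ with $u_0$, $v_0$, $s=e\cdot u$ and $s'=e'\cdot v$ fixed. We find that $\|T(t)\|<x$ if and only if the form
\[
\mathcal Q=x(u_0^2+v_0^2)+(s,s')G^{-1}(s,s')^\top-2(t_1u_0s'+t_2v_0s+t_3ss')
\]
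is positive definite.

We first check this for $x=x_+$, $G=G_x:=\operatorname{diag}(g_1/\alpha,g_2/\beta)$ and $t\in\mathcal T_0$. Insert \eqref{eq:T0}, and use $\alpha\ge|y|^2+\zeta^2$ and $\beta\ge|z|^2+\zeta'^2$. Then minimize freely over the variables $sy$, $s'z$, $s\zeta$ and $s'\zeta'$, which is possible since $\Delta>0$. The term in $u_0v_0$ vanishes because $p\cdot q=0$, and \eqref{eq:sce} gives
\[
\mathcal Q\ge\Big(x-b^2g_2-\frac{a^2g_2}\Delta\Big)u_0^2+\Big(x-b^2g_1-\frac{a^2g_1}\Delta\Big)v_0^2=\frac\alpha{g_1}u_0^2+\frac\beta{g_2}v_0^2 .
\]
On the subspace $u_0=v_0=0$ the form is positive definite as well, because $t_3^2\le a^2\alpha\beta<\alpha\beta/(g_1g_2)$. By compactness there is $c_1\in(0,1)$ such that $\mathcal Q$ is positive definite as soon as $\operatorname{dist}(t,\mathcal T_0)$, $x-x_+$ and $\|G-G_x\|$ are at most $c_1$.

Fix such $t$ and $x$, and let $x_+\le y<x$. By invariance we may take $e,e'$ to be independent normalized Gaussian vectors. Condition on $H$ with $\|H\|\le y$. The matrix $\mathsf R=(x-\widehat H)^{-1}$ is positive and $\|\mathsf R\|\le1/(x-y)$. Outside a negligible event its block traces are close to $dg_1$ and $dg_2$, so that $\|\mathsf R\|_F^2\le\|\mathsf R\|\Tr\mathsf R\le Cd/(x-y)$. The Hanson--Wright inequality \cite{RV} gives
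\[
\Pp\big(\|G-G_x\|>c_1\,\big|\,H\big)\le C\mathrm e^{-c_2d(x-y)},
\]
with $c_2>0$ independent of $x$ and $y$. Splitting the range of $\|H\|$ into short intervals, we obtain
\[
\limsup\frac1d\log\Pp(\|T(t)\|\ge x)\le-\min_{x_+\le y\le x}\big(\Il(y)+c_2(x-y)\big).
\]
By Lemma \ref{lem:slope}, the minimum equals $\Il(x)$ for $x$ close enough to $x_+$.
\end{proof}

\section{Gaussian equivalence when the vectors are delocalized}\label{sec:5}

Fix sets $I$ of rows and $J$ of columns, vectors $p\in\R^n$, $q\in\R^m$ supported on $I$ and $J$, and numbers $\tau_1,\tau_2>0$, such that
\begin{equation}\label{eq:data}
|I|,|J|\le d^{2/3},\qquad|p|,|q|\le1,\qquad\tau_1\le d^{-1/5},\qquad\tau_1\tau_2\le(d\log d)^{-1/2}.
\end{equation}
Let $\Theta$ be the set of $\theta=(u_0,u,v_0,v)$ such that $u$ vanishes on $I$, $v$ vanishes on $J$, and
\[
u_0^2+|u|^2\le1,\quad v_0^2+|v|^2\le1,\quad\|u\|_\infty\le\tau_1,\quad\|v\|_\infty\le\tau_2 .
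\]
For an $n\times m$ matrix $B$, define
\[
l_\theta(B)=u_0\,p^\top Yv+v_0\,u^\top Yq+u^\top Bv,\qquad\sd(B)=\max_{\theta\in\Theta}l_\theta(B).
\]
The first two terms always contain the nonlinear matrix $Y$.

\begin{proposition}\label{prop:deloc}
Let $\delta,R>0$. For large $d$, uniformly in $x$ and in the data \eqref{eq:data},
\[
\Pp\big(\sd(Y)\ge x\big)\le\mathrm e^{\delta d}\,\Pp\big(\sd(H)\ge x-\delta\big)+\mathrm e^{-Rd}.
\]
The same inequality holds with $\sd(Y)$ and $\sd(H)$ exchanged.
\end{proposition}

\begin{proof}
\emph{Smoothing.} By \eqref{eq:tight}, there is a net $\Theta_0\subset\Theta$ of size $\mathrm e^{Cd}$ on which both maxima are attained up to $\delta/4$, except with probability $\mathrm e^{-2Rd}$. Choose a constant $\kappa$ with $\log|\Theta_0|\le\kappa d\delta/4$. Let $\psi$ be smooth and nondecreasing, equal to $-2R$ below $x-3\delta/4$ and to $0$ above $x-\delta/4$. Set
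\[
\mathsf F=\exp\bigg(d\,\psi\Big(\frac1{\kappa d}\log\sum_{\theta\in\Theta_0}\mathrm e^{\kappa d\,l_\theta}\Big)\bigg).
\]
As a function of the variables $l_\theta$, it satisfies $\mathrm e^{-2Rd}\le\mathsf F\le1$ and $\sum_{\theta,\theta'}|\partial_\theta\partial_{\theta'}\mathsf F|\le Cd^2\mathsf F$. Let $\mathsf F_s$ be its value at $l_\theta=l_\theta(B_s)$, where
\[
B_s=aWX+\sqrt s\,(Y-aWX)+\sqrt{1-s}\,bZ .
\]
It suffices to prove that $\log\E\mathsf F_1-\log\E\mathsf F_0=o(d)$.

\emph{Interpolation.} Put $h(s)=f(s)-as$. Then $h$ is odd, $\E h'(\N)=0$ and $\E h(\N)^2=b^2$. Given $W$, the variable $u^\top(Y-aWX)v$ is centered. Its gradient in $X$ is $W^\top A_\theta(X)$, where
\[
A_\theta(X)_{ij}=u_iv_j\,h'\big(\sqrt d\,(WX)_{ij}\big).
\]
Let $X'$ be an independent copy of $X$ and $X_r=rX+\sqrt{1-r^2}X'$. We use the Gaussian covariance identity
\begin{equation}\label{eq:cov}
\Cov\big(U(X),V(X)\big)=\frac1d\int_0^1\E\langle\nabla U(X_r),\nabla V(X)\rangle\,dr .
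\end{equation}
The matrix $A_\theta$ vanishes on the columns in $J$. On the other columns,
\[
\nabla_Xl_{\theta'}(B_s)=\sqrt s\,W^\top A_{\theta'}(X)+aW^\top u'v'^\top+W_I^\top A^*,\qquad\|A^*\|_F\le\|f'\|_\infty,
\]
where $W_I$ consists of the rows in $I$. Differentiate $\E\mathsf F_s$ in $s$, apply \eqref{eq:cov} given $W$ and $Z$, and integrate by parts in $Z$. This gives
\begin{equation}\label{eq:gron}
\Big|\frac{\partial}{\partial s}\E\mathsf F_s\Big|\le\frac{Cd}{\sqrt s}\,\E[\mathsf F_s\Gamma],\qquad\Gamma=\max_{\theta,\theta'\in\Theta_0}\Big(\big|\Gamma_1-b^2(u\cdot u')(v\cdot v')\big|+|\Gamma_2|+\Gamma_3\Big),
\end{equation}
with
\begin{gather*}
\Gamma_1=\int_0^1\langle W^\top A_\theta(X_r),W^\top A_{\theta'}(X)\rangle\,dr,\qquad
\Gamma_2=\int_0^1\langle W^\top A_\theta(X_r),W^\top u'v'^\top\rangle\,dr,\\
\Gamma_3=\int_0^1\|W_IW^\top A_\theta(X_r)\|_F\,dr .
\end{gather*}
We show below that $\{\Gamma>\eps\}$ is negligible for each $\eps>0$. Since $\Gamma\le C(1+\|W\|^2)$ and $\mathrm e^{-2Rd}\le\mathsf F_s\le1$, it follows that $\E[\mathsf F_s\Gamma]\le2\eps\,\E\mathsf F_s$ for large $d$. Integrating \eqref{eq:gron} then finishes the proof.

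\emph{Concentration of $\Gamma$.} Fix $R'$ and let constants depend on it. Put $\omega=d^{-1/2}\log d$. With probability at least $1-\mathrm e^{-R'd}$, $W$ is within bounded Frobenius distance of a typical matrix. In that case $P=WW^\top$ satisfies
\begin{equation}\label{eq:goodW}
\|P\|\le C,\qquad|P_{ii'}-\delta_{ii'}|\le\omega+|E_{ii'}|\quad\text{for a matrix $E$ with }\|E\|_F\le C .
\end{equation}
Condition on such a $W$. The map $X\mapsto A_\theta(X)$ is bounded in Frobenius norm, and its Lipschitz constant is at most $C\tau_1\tau_2\sqrt d\le C(\log d)^{-1/2}$. So each $\Gamma_i$ is $C(\log d)^{-1/2}$-Lipschitz in $(X,X')$, and deviates from its mean by $\eps$ with probability at most $2\mathrm e^{-c\eps^2d\log d}$. This absorbs the union bound over $\Theta_0^2$. It remains to estimate the three means.

Let $\xi$ be a centered Gaussian vector with covariance $P$. Put $\mu_i=\E h'(\xi_i)$ and $\Sigma=\Cov(h(\xi))$, and let $\circ$ denote the entrywise product. We have $|\mu_i|+|\Sigma_{ii}-b^2|\le C|P_{ii}-1|$. By \eqref{eq:goodW},
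\[
\sum_iu_i^2(P_{ii}-1)^2\le2\omega^2+C\tau_1^2=o(1).
\]
In particular $|u\circ\mu|=o(1)$, and so $\E\Gamma_2=(v\cdot v')(u\circ\mu)^\top Pu'=o(1)$.

By \eqref{eq:cov}, $\E\Gamma_1=(v\cdot v')\,u^\top\Sigma u'$. For $i\ne i'$, consider $\Sigma_{ii'}$ as a function of $P_{ii'}$, the variances being fixed. Its $j$-th derivative is $\E h^{(j)}(\xi_i)h^{(j)}(\xi_{i'})$ for $j\le3$. Since $h$ and $h''$ are odd, Taylor's formula at zero gives
\[
|\Sigma_{ii'}-\mu_i\mu_{i'}P_{ii'}|\le C|P_{ii'}|^3\le C(\omega^3+E_{ii'}^2).
\]
These errors contribute at most $C(n\omega^3+\tau_1^2)=o(1)$ to $u^\top\Sigma u'$. Together with the bounds on $u\circ\mu$ and on the diagonal, this yields $u^\top\Sigma u'=b^2u\cdot u'+o(1)$.

Finally, let $\Pi=WW_I^\top W_IW^\top$. By the Poincar\'e inequality, $\Cov(h'(\xi))\le C\,\Id$. By the Schur product theorem,
\[
\E\|W_IW^\top A_\theta(X_r)\|_F^2=|v|^2u^\top\Big(\Pi\circ\big(\mu\mu^\top+\Cov(h'(\xi))\big)\Big)u\le C|u\circ\mu|^2+C\sum_iu_i^2\Pi_{ii}.
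\]
Here $\Pi_{ii}=\sum_{l\in I}P_{il}^2$ and $u$ vanishes on $I$. The last sum is therefore at most $2|I|\omega^2+C\tau_1^2=o(1)$.
\end{proof}

\section{Proof of the main results}\label{sec:6}

In Sections \ref{sec:up} and \ref{sec:low}, $\I$ denotes the right side of \eqref{eq:rate} for all real $x$. We show that it is the tail rate of $\|Y\|$. Since $\|T(t)-T(t')\|\le C|t-t'|$, we have
\begin{equation}\label{eq:Llip}
L_t(x)\ge L_{t'}(x-C|t-t'|).
\end{equation}

\subsection{Separating the special rows and columns}

Take data as in \eqref{eq:data} with $k=|I|+|J|\ge1$. We regard $p$ and $q$ as vectors of $\R^{I\sqcup J}=\R^k$ with disjoint supports. Let $K$ be the Gram matrix of the rows $W_i$, $i\in I$, and the columns $X_j$, $j\in J$. Their span $V\subset\R^d$ has an orthonormal basis in which these $k$ vectors are the rows of $K^{1/2}$.

For $i\notin I$ and $j\notin J$, let $\xi_i$ and $\xi'_j$ be the coordinates in this basis of the projections of $\sqrt d\,W_i$ and $\sqrt d\,X_j$ on $V$. These vectors are independent with law $\gamma_k$, and independent of $K$. Let $\Xi$ and $\Xi'$ be the matrices with these rows. Then $l_\theta(H)$ is the bilinear form of
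\[
\mathsf T=\begin{pmatrix}0&\mathsf r^\top\\\mathsf c&H^\circ+\frac ad\,\Xi\,\Xi'^\top\end{pmatrix},\qquad
\mathsf r_j=\frac{F_p^K(\xi'_j)}{\sqrt d},\quad\mathsf c_i=\frac{F_q^K(\xi_i)}{\sqrt d}.
\]
Here $H^\circ$ is built from $Z$ and from the projections on $V^\perp$. It is a linear model of dimensions $(n-|I|,d-k,m-|J|)$, independent of $\mathcal B=(K,\Xi,\Xi')$.

For unit vectors $e,e'$, put
\[
t(e,e')=\Big(\mathsf r\cdot e',\ \mathsf c\cdot e,\ \frac ad\,\Xi^\top e\cdot\Xi'^\top e'\Big).
\]
Let $\mathcal R$ be the span of $e$, $\mathsf c$ and the columns of $\Xi$. Define $\mathcal R'$ in the same way from $e'$, $\mathsf r$ and $\Xi'$. Let $\mathsf T_{e,e'}$ be the compression of $\mathsf T$ to $\R\oplus\R e\oplus\mathcal R^\perp$ on the left and $\R\oplus\R e'\oplus\mathcal R'^\perp$ on the right. If $e,e'$ are functions of $\mathcal B$, the orthogonal invariance of $H^\circ$ shows that
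\begin{equation}\label{eq:compress}
\text{given $\mathcal B$, the matrix $\mathsf T_{e,e'}$ has the law of $T(t(e,e'))$,}
\end{equation}
with dimensions reduced by $O(k)=o(d)$.

\subsection{The upper bound}\label{sec:up}

Fix $x$, a large $R$ and a small $\delta$. Constants $C$ may depend on $x$ and $R$, but not on $\delta$. By \eqref{eq:tight} we may restrict to $\|W\|+\|X\|+\|Y\|\le C$, at the price of a term $\mathrm e^{-Rd}$.

\paragraph{Choosing the thresholds.}
Let $u,v$ be top singular vectors of $Y$. The interval $[d^{-3/10},d^{-1/5}]$ contains a diverging number of disjoint intervals $[\tau,\tau\log d)$ with $\tau=d^{-3/10}(\log d)^l$, $l$ an integer. For one of them, the coordinates of $u$ whose modulus lies in the interval have Euclidean norm $o(1)$. Set these coordinates to zero, and put
\[
\tau_1=\tau,\quad\tau_2=(\tau^2d\log d)^{-1/2},\quad I=\{1\}\cup\{i:|u_i|\ge\tau\log d\},\quad J=\{j:|v_j|>\tau_2\}.
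\]
The conditions \eqref{eq:data} on $I,J,\tau_1,\tau_2$ hold. Moreover
\[
\sum_{i\in I}|u_i|\sum_{j\in J}|v_j|\le\Big(1+\frac1{\tau\log d}\Big)\frac1{\tau_2}=o(\sqrt d).
\]
Since $f$ is bounded, the block $I\times J$ contributes $o(1)$ to $u^\top Yv$. Choose $p$ and $q$ in $\delta$-nets of the unit balls of $\R^I$ and $\R^J$, close to the directions of $u_I$ and $v_J$. Then $\sd(Y)\ge\|Y\|-C\delta$.

There are $\mathrm e^{o(d)}$ choices of $(\tau,I,J,p,q)$. By Proposition \ref{prop:deloc} and $\sd(H)\le\|\mathsf T\|$, it remains to bound $\Pp(\|\mathsf T\|\ge x-C\delta)$ uniformly in these choices.

\paragraph{Reduction to three parameters.}
Let $e$ range over a $\delta$-net of unit vectors in the span of $\mathsf c$ and the columns of $\Xi$, and let $e'$ range over the analogous net. These nets depend only on $\mathcal B$ and have $\mathrm e^{O(k)}=\mathrm e^{o(d)}$ points. Decomposing the top singular vectors of $\mathsf T$ gives $(1-2\delta)\|\mathsf T\|\le\max_{e,e'}\|\mathsf T_{e,e'}\|$.

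We work on the event that $\|K\|$, $|\mathsf r|$, $|\mathsf c|$, $\|\Xi\|/\sqrt d$ and $\|\Xi'\|/\sqrt d$ are at most $C$. There $t(e,e')$ stays in a bounded set, which we cover by finitely many balls of radius $\delta$. For a center $t$, let $\mathcal E_t$ be the event that these bounds hold and that $|t(e,e')-t|\le\delta$ for some unit vectors $e,e'$. By \eqref{eq:compress} and Proposition \ref{prop:lin},
\begin{equation}\label{eq:up1}
\Pp(\|\mathsf T\|\ge x-C\delta)\le\mathrm e^{-Rd}+\mathrm e^{o(d)}\max_t\Pp(\mathcal E_t)\,\mathrm e^{-dL_t(x-C'\delta)}.
\end{equation}
We claim that
\begin{equation}\label{eq:up2}
\Pp(\mathcal E_t)\le\mathrm e^{-Rd+C\delta d}+\exp\Big(C\delta d-d\inf\big\{\mathcal C(\cf):|t(\cf)-t|\le C\delta\big\}\Big).
\end{equation}
Together with \eqref{eq:Llip}, these two bounds give
\[
\limsup\frac1d\log\Pp(\|Y\|\ge x)\le C\delta-\min\{R,\I(x-C\delta)\}.
\]
The upper bound follows by letting $\delta\to0$ and then $R\to\infty$.

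\paragraph{The cost of the Gram matrix.}
We now prove \eqref{eq:up2}. Let $\eps>0$ be small in terms of $\delta$ and $R$. Define $K_\eps$ from $K$ by replacing the eigenvalues in $[1-\eps,1+\eps]$ by $1$, and those below $\eps$ by $\eps$. As in \eqref{eq:goodW}, and since $k=o(d)$, with probability at least $1-\mathrm e^{-Rd}$ the matrix $K$ is within bounded Frobenius distance of a matrix $K_0$ with $\|K_0-\Id\|=o(1)$. In that case $K_\eps-\Id$ has rank at most $r=C/\eps^2$.

The matrices with spectrum in $[\eps,C]$ which differ from $\Id$ by rank at most $r$ have, for any fixed precision, a net of size $\mathrm e^{O(k)}$ in operator norm. For deterministic $\widetilde K$, set
\[
\Psi_{\widetilde K}(K)=\tfrac12\Tr\big((\Id-\widetilde K^{-1})K\big)-\tfrac12\log\det\widetilde K .
\]
Then $\mathrm e^{d\Psi_{\widetilde K}(K)}$ is a Gaussian likelihood ratio, so it has mean one. Checking each eigenvalue shows that $\Psi_{K_\eps}(K)\ge\D(K_\eps)$. If the net is fine enough in terms of $r,\eps,\delta$, its point $\widetilde K$ nearest to $K_\eps$ satisfies
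\[
\|K-\widetilde K\|\le2\eps,\qquad\Psi_{\widetilde K}(K)\ge\D(\widetilde K)-\delta .
\]
For each fixed $\widetilde K$, the second inequality has probability at most $\mathrm e^{-d(\D(\widetilde K)-\delta)}$.

Given $K$, apply Lemma \ref{lem:K} and Markov's inequality to the independent coordinates of $\mathsf r$ and $\mathsf c$. If $\eps$ is small enough, replacing $K$ by $\widetilde K$ moves these two vectors by at most $\delta$, except with probability $\mathrm e^{-Rd}$.

\paragraph{The cost of the other rows and columns.}
For $\mathbf s=(s_0,s_*)$ and $\mathbf s'=(s'_0,s'_*)$ in $\R\times\R^k$, consider the events
\begin{align*}
\mathcal A&=\Big\{\text{some unit vector $e$ satisfies }\Big|d^{-1/2}\sum_ie_i\big(F_q^{\widetilde K}(\xi_i),\xi_i\big)-\mathbf s\Big|\le\delta\Big\},\\
\mathcal A'&=\Big\{\text{some unit vector $e'$ satisfies }\Big|d^{-1/2}\sum_je'_j\big(F_p^{\widetilde K}(\xi'_j),\xi'_j\big)-\mathbf s'\Big|\le\delta\Big\}.
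\end{align*}
Let $\mathbf s,\mathbf s'$ range over a $\delta$-net of a ball of radius $C$. Up to probability $2\mathrm e^{-Rd}$, the event $\mathcal E_t$ is covered by $\mathrm e^{o(d)}$ events of the form
\[
\{\Psi_{\widetilde K}(K)\ge\D(\widetilde K)-\delta\}\cap\mathcal A\cap\mathcal A',\qquad\text{where }\ |(s'_0,s_0,a\,s_*\cdot s'_*)-t|\le C\delta .
\]
For fixed $(\widetilde K,\mathbf s,\mathbf s')$, the three events in this intersection are independent.

We bound $\Pp(\mathcal A)$ by the conditioning argument of \cite{Cs}, and may assume it is positive. Let $n'=n-|I|$. Condition on $\mathcal A$, select $e$ measurably, and let $\iota$ be an independent uniform row index. Define $\nu$ as the law of $\xi_\iota$, and $\varphi(\xi_\iota)=\E[\sqrt{n'}e_\iota\mid\xi_\iota]$. Jensen's inequality gives
\[
\int\varphi^2d\nu\le1,\qquad\Big|\sqrt{n'/d}\int\varphi(\xi)\big(F_q^{\widetilde K}(\xi),\xi\big)d\nu-\mathbf s\Big|\le\delta .
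\]
The conditioned law has relative entropy $-\log\Pp(\mathcal A)$ with respect to a product measure. By superadditivity and convexity of entropy, $\Pp(\mathcal A)\le\mathrm e^{-n'\Ent(\nu)}$. The same construction for $\mathcal A'$ gives $\nu'$ and $\varphi'$.

We have built a configuration $\cf=(k,\widetilde K,p,q,\nu,\nu',\varphi,\varphi')$ with $|t(\cf)-t|\le C\delta$. The intersection above has probability at most $\exp(\delta d-(1-o(1))\,d\,\mathcal C(\cf))$. This proves \eqref{eq:up2}.

\subsection{The lower bound}\label{sec:low}

Fix a configuration $\cf$ and $\delta>0$. The space $L^2(\nu)$ is infinite-dimensional, so we can add to $\varphi$ a function orthogonal to $\varphi$, $F^K_q$ and the coordinates, and obtain norm one without changing $t(\cf)$. We do the same for $\varphi'$. Changing $t(\cf)$ by at most $\delta$, we may also assume that $\varphi,\varphi'$ are continuous with compact support.

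Take $k$ special rows and columns, with $I$ corresponding to the support of $p$ and $J$ to its complement. Take $\tau_1=\tau_2=d^{-1/3}$. Let $e$ and $e'$ be the unit vectors proportional to $(\varphi(\xi_i))_i$ and $(\varphi'(\xi'_j))_j$. Apply Cram\'er's theorem to the Gram matrix, and Sanov's theorem to the two independent samples. With probability at least $\mathrm e^{-d\,\mathcal C(\cf)-o(d)}$ we have
\[
|t(e,e')-t(\cf)|\le2\delta,\qquad\|e\|_\infty+\|e'\|_\infty=O(d^{-1/2}).
\]
Given such a $\mathcal B$, \eqref{eq:compress} shows that $\|\mathsf T_{e,e'}\|\ge x+2\delta$ with probability at least $\exp(-dL_{t(\cf)}(x+C\delta)-o(d))$.

The law of $\mathsf T_{e,e'}$ is invariant under rotations of $\mathcal R^\perp$ and $\mathcal R'^\perp$, and these do not change its norm. Given the norm, the components of its top singular vectors in these two spaces thus have uniform directions. With conditional probability $1-o(1)$, all their coordinates are at most $d^{-2/5}$ in modulus. The singular vectors then define a point of $\Theta$, so that $\sd(H)\ge x+2\delta$.

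Now apply Proposition \ref{prop:deloc} with $Y$ and $H$ exchanged and $R$ large. Since $\|Y\|\ge\sd(Y)-k\|f\|_\infty/\sqrt d$, we get
\[
\liminf\frac1d\log\Pp(\|Y\|\ge x)\ge-\mathcal C(\cf)-L_{t(\cf)}(x+C\delta)-\delta .
\]
As $\delta$ and $\cf$ are arbitrary, $\I$ is the tail rate of $\|Y\|$.

\subsection{Proofs of Theorems \ref{th:main} and \ref{th:comp}}

\begin{proof}[Proof of Theorem \ref{th:comp}(1)]
The configuration with $K=\Id$, $\nu=\nu'=\gamma_k$ and $\varphi=\varphi'=0$ has zero cost and zero effect. Hence $\I\le\Il$.

We claim that $\operatorname{dist}(t(\cf),\mathcal T_0)\to0$ as $\mathcal C(\cf)\to0$, uniformly in $k$. First, $\|K-\Id\|\to0$. By Lemma \ref{lem:K} and the entropy inequality, for each fixed $A$ we eventually have
\[
A\int\big(F_q^K-F_q^{\Id}\big)^2d\nu\le\Ent(\nu)+\log2 .
\]
So we may replace $K$ by $\Id$. Next, Talagrand's inequality \cite{Ta} couples $\xi\sim\nu$ and $\xi^\circ\sim\gamma_k$ with $\E|\xi-\xi^\circ|^2\le2\Ent(\nu)$. Since $F_q^{\Id}$ is $\|f'\|_\infty$-Lipschitz, we may replace $\nu$ by $\gamma_k$ and $\varphi$ by $\E[\varphi(\xi)\mid\xi^\circ]$. The same applies to $\nu'$ and $\varphi'$.

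Finally, $F_q^{\Id}(\xi)=a\,q\cdot\xi+\sum_iq_ih(\xi_i)$. In $L^2(\gamma_k)$, the last sum is orthogonal to linear functions and has norm at most $b$. Put
\[
y=\sqrt\alpha\int\varphi(\xi)\xi\,d\gamma_k,\qquad b\zeta=\sqrt\alpha\int\varphi(\xi)\sum_iq_ih(\xi_i)\,d\gamma_k .
\]
Bessel's inequality gives $|y|^2+\zeta^2\le\alpha$. Defining $z$ and $\zeta'$ likewise, the effect has the form \eqref{eq:T0}. This proves the claim.

By Lemma \ref{lem:weak}, there is $c_0>0$ such that $L_{t(\cf)}\ge\Il$ near $x_+$ whenever $\mathcal C(\cf)\le c_0$. For all other configurations, $\mathcal C(\cf)>c_0\ge\Il(x)$ if $x$ is close to $x_+$. Thus $\I=\Il$ on some interval $[x_+,x_++\eta]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
The tail rate $\I$ is nondecreasing. By the preceding proof it is finite, and positive on $(x_+,\infty)$. Lemma \ref{lem:ldp} gives the result for $\|Y\|$, and the contraction principle gives it for $\lambda_1(M)$.
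\end{proof}

\begin{proof}[Proof of Theorem \ref{th:comp}(2) and (3)]
The bound $\liminf\I(x)/x>0$ follows from \eqref{eq:tight}. For the upper bound, fix $s>0$ with $g:=\E f(\N+s)\ne0$, and take $x$ so large that $\Lambda:=xs/|g|\ge1$. For large $k$, let
\[
p=k^{-1/2}(1,\dots,1),\qquad K=\Id+(\Lambda-1)pp^\top,\qquad\epsilon=\frac{x^2}{\beta kg^2},\qquad r=s\sqrt{k/\Lambda}.
\]
Let $\nu'$ be the mixture of $\gamma_k$, with weight $1-\epsilon$, and of its translate by $rp$, with weight $\epsilon$. Let $\varphi'$ be the indicator of $\{\xi\cdot p>r/2\}$, normalized in $L^2(\nu')$. Take $q=0$, $\nu=\gamma_k$ and $\varphi=0$. By convexity of entropy,
\[
\mathcal C(\cf)\le\frac\Lambda2+\frac{\beta\epsilon r^2}2=\Lambda .
\]
The half-space separates the two components of $\nu'$ up to probability $\mathrm e^{-ck}$. Under the translated component, each $(K^{1/2}\xi)_i$ is Gaussian with mean $s$ and variance $1+O(1/k)$. Hence
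\[
|t_1(\cf)|=\sqrt{\beta\epsilon k}\,(|g|+o(1))\to x\qquad\text{as }k\to\infty .
\]
Since $\|T(t)\|\ge|t_1|$, we obtain $\I(x)\le xs/|g|$. Optimizing over $s$ gives $\limsup\I(x)/x\le1/\kappa_f$.

For the linear model, $\D(Q)\ge\frac{1-\delta}2\Tr Q-C_\delta\ge(1-\delta)|Q_{12}|-C_\delta$. Therefore $S(x)\ge(1-\delta)x/|a|-C_\delta$ if $a\ne0$, and $S(x)\ge x^2/(2b^2)-C$ if $a=0$. As $\Phi(x)=O(\log x)$, this proves (2).

For (3), apply Proposition \ref{prop:deloc} with $I=J=\emptyset$ and $\tau_1=\tau_2=d^{-1/3}$. The event that $\|Y\|\ge x$ and that both top singular vectors have all coordinates at most $d^{-1/3}$ in modulus has probability at most $\mathrm e^{-d\,\Il(x)+o(d)}$. On the other hand, $\Pp(\|Y\|\ge x)=\mathrm e^{-d\,\I(x)+o(d)}$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ABC} A. Auffinger, G. Ben Arous and J. \v Cern\'y. Random matrices and complexity of spin glasses. \emph{Comm. Pure Appl. Math.} 66, 2013.
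\bibitem{AGH} F. Augeri, A. Guionnet and J. Husson. Large deviations for the largest eigenvalue of sub-Gaussian matrices. \emph{Comm. Math. Phys.} 383, 2021.
\bibitem{BS} Z. D. Bai and J. W. Silverstein. No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices. \emph{Ann. Probab.} 26, 1998.
\bibitem{BDG} G. Ben Arous, A. Dembo and A. Guionnet. Aging of spherical spin glasses. \emph{Probab. Theory Related Fields} 120, 2001.
\bibitem{BP21} L. Benigni and S. P\'ech\'e. Eigenvalue distribution of some nonlinear models of random matrices. \emph{Electron. J. Probab.} 26, 2021.
\bibitem{BP22} L. Benigni and S. P\'ech\'e. Largest eigenvalues of the conjugate kernel of single-layered neural networks. arXiv:2201.04753.
\bibitem{Ch} S. Chatterjee. Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields} 143, 2009.
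\bibitem{CL} G. Chen and X. Lyu. Tracy--Widom law for sample covariance matrices under quadratic form concentration. arXiv:2610.41416.
\bibitem{CDG} N. A. Cook, R. Ducatez and A. Guionnet. Full large deviation principles for the largest eigenvalue of sub-Gaussian Wigner matrices. arXiv:2302.14823.
\bibitem{Cs} I. Csisz\'ar. Sanov property, generalized $I$-projection and a conditional limit theorem. \emph{Ann. Probab.} 12, 1984.
\bibitem{DZ} A. Dembo and O. Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, 1998.
\bibitem{FMPW} Z. Fan, R. Ma, E. Paquette and Z. Wang. Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.
\bibitem{FW} Z. Fan and Z. Wang. Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks. \emph{NeurIPS}, 2020.
\bibitem{GH} A. Guionnet and J. Husson. Large deviations for the largest eigenvalue of Rademacher matrices. \emph{Ann. Probab.} 48, 2020.
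\bibitem{GHR} A. Guionnet, J. Husson and J. Reker. Large deviations for the largest eigenvalue of a polynomial in Gaussian matrices. arXiv:2610.25353.
\bibitem{HM} J. Husson and B. McKenna. Large deviations for the largest eigenvalue of generalized sample covariance matrices. arXiv:2302.02847.
\bibitem{Le} M. Ledoux. \emph{The Concentration of Measure Phenomenon}. AMS, 2001.
\bibitem{LLC} C. Louart, Z. Liao and R. Couillet. A random matrix approach to neural networks. \emph{Ann. Appl. Probab.} 28, 2018.
\bibitem{Ma} M. Ma\"ida. Large deviations for the largest eigenvalue of rank one deformations of Gaussian ensembles. \emph{Electron. J. Probab.} 12, 2007.
\bibitem{NPV} I. Nourdin, G. Peccati and F. Viens. Comparison inequalities on Wiener space. \emph{Stochastic Process. Appl.} 124, 2014.
\bibitem{Pe} S. P\'ech\'e. A note on the Pennington--Worah distribution. \emph{Electron. Commun. Probab.} 24, 2019.
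\bibitem{PW} J. Pennington and P. Worah. Nonlinear random matrix theory for deep learning. \emph{NeurIPS}, 2017.
\bibitem{Pi} G. Pisier. Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206, 1986.
\bibitem{RV} M. Rudelson and R. Vershynin. Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18, 2013.
\bibitem{Ta} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 1996.
\bibitem{TWA} Tracy--Widom--Airy statistics at each spectral edge for sample covariance matrices with non-linear data. arXiv:2612.21535.
\bibitem{WWF} Z. Wang, D. Wu and Z. Fan. Nonlinear spiked covariance matrices and signal propagation in deep neural networks. arXiv:2402.10127.
\end{thebibliography}
\end{document}
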